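# THE COMPLEXITY OF EFFICIENT SADDLE POINTS IN SYMMETRIC MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric dual multiobjective fractional programs with bi-affine data on polytopes are studied, the weights being left free. When the number of ratios is part of the input, it is PPAD-hard to come within inverse polynomial distance of any efficient saddle point. This holds for matrix data, and although the two programs may use unrelated weights. Closing the duality gap to within $\varepsilon$ times the least weight, with a common weight vector of one's own choice, is PPAD-complete. For each fixed number of ratios the latter problem is solved in time polynomial in the input length and $\log(1/\varepsilon)$.

2020 *Mathematics subject classification*: 90C29, 90C32, 90C47, 68Q17.

## 1. Introduction

Chandra, Craven and Mond [5] gave symmetric dual programs for a single ratio. Weir [18] treated several ratios, and his work was extended by Yang, Wang and Deng [19], among others. Under nondegeneracy hypotheses, Weir's strong duality theorem turns a properly efficient primal solution into a common solution of both programs. Such a point is an efficient saddle point of a zero-sum game with vector payoff, the equilibrium notion of Shapley [17]. These results do not say whether one can be found.

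For bilinear data the known evidence is favourable. Without denominators, adding the criteria leaves a linear program. With one ratio, Schroeder [16] gave an iterative method and Chandrasekaran and Tamir [6] an exact polynomial algorithm. With one player, lexicographic optimization suffices.

The weights are variables of the programs, and this matters. Even without denominators, prescribing different weights to the two players can produce any bimatrix game, yet finding *some* efficient saddle point is then easy. Hardness for prescribed weights therefore does not answer the question. A reduction must work for all weights at once, however unequal they are.

We give such a reduction. Theorem 1 constructs matrix ratio games, with a growing number of ratios, in which every efficient saddle point encodes a solution of a PPAD-complete problem. Theorems 2 and 3 concern approximate closing of the duality gap with a freely chosen common weight vector. This is PPAD-complete in general and polynomial for every fixed number of ratios.

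The closest hardness results concern bimatrix games [7] and nonconvex-nonconcave min-max problems [1], [3], [4], and we use both. Here, by contrast, every criterion satisfies the minimax theorem and can be solved alone in polynomial time. Several devices are borrowed. Embedding two instances, so that one is solved whenever the simulation of the other fails, comes from [3]. Step approximations of derivatives appear in [4], and the game which equalizes blocks of strategies in [8]. Our chains are related to the backpropagation gadgets of [10].

## 2. Notation and preliminaries

For vectors, $a\leqq b$ is the componentwise order, and $a\le b$ means $a\leqq b$ and $a\ne b$. Distances are in the maximum norm $\|\cdot\|$. Constants implied by $O(\cdot)$ are absolute.

A *ratio game* consists of nonempty rational polytopes $X,Y$, given by inequalities, and $k$ criteria
$$q_i(x,y)=n_i(x,y)/d_i(x,y).$$
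The functions $n_i,d_i$ have rational coefficients and are affine in each argument. We assume $d_i\ge\frac12$ on $X\times Y$, which for positive denominators is a matter of scaling. The minimizer chooses $x$ and the maximizer $y$. In a *matrix ratio game*, $X,Y$ are probability simplices, $n_i=x^TN_iy$ and $d_i=x^TD_iy$. Adding a multiple of $d_i$ to $n_i$ only shifts $q_i$, so numerators can always be made positive.

A point $(x,y)$ is an *efficient saddle point* if no $u\in X$ has $q(u,y)\le q(x,y)$ and no $v\in Y$ has $q(x,v)\ge q(x,y)$.

PPAD [15] consists of the search problems reducible to END-OF-LINE. An instance of that problem has a solution among the bit strings of a given length, and solutions can be checked in polynomial time. A reduction must convert solutions in time polynomial in the lengths of the instance and the solution. The following problems are PPAD-hard with $1/\varepsilon_0$ given in unary.

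(A) [7] Given matrices $A,B$ with entries in $[-1,1]$, find probability vectors $u,v$ such that $u$ minimizes $u^TAv$ and $v$ maximizes $u^TBv$, each to within $\varepsilon_0$.

(B) [4, Theorem 4.1]; see also [1]. Given a quadratic polynomial $\phi$ with coefficients in $[-1,1]$ and signs $\sigma_j=\pm1$, find $\theta\in[-1,1]^m$ such that
$$\sigma_j\,\partial_j\phi(\theta)(t-\theta_j)\ge-\varepsilon_0\qquad\text{for all } j\text{ and all }t\in[-1,1].\tag{1}$$
(The cube in [4] is $[0,1]^m$. An affine substitution and a rescaling give this form.)

We need a piecewise linear form of (B). A *switch* is a sign $c_s=\pm1$ together with an affine function $\ell_s(\theta)=a_s^T\theta+b_s$, where $\|a_s\|_1\le1$ and $|b_s|\le2$. Given $S$ switches, put
$$\rho=1/S,\qquad h(z)=\sum_{s=1}^S c_sz_sa_s\quad(z\in\mathbb R^S).$$
Call $z$ *consistent* with $\theta$ if $|z_s|\le1+\rho$ for all $s$, and $|z_s-\operatorname{sign}\ell_s(\theta)|\le\rho$ whenever $|\ell_s(\theta)|\ge\rho$.

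**LEMMA 1.** *From an instance of END-OF-LINE one can compute, in polynomial time, signs $\sigma_1,\dots,\sigma_m$ and a list of switches with the following property. Suppose that $z$ is consistent with $\theta\in\mathbb R^m$ and that, for some $\mu_j\in[0,1]$,*
$$|h_j(z)+\sigma_j\mu_j\theta_j|\le1,\qquad j=1,\dots,m.\tag{2}$$
*Then any rational point within $\rho$ of $\theta$ yields a solution of the instance in polynomial time.*

PROOF. Reduce to (B). Up to a constant, $\phi$ is a linear combination of the squares of the forms $(\theta_i\pm\theta_j)/2$ and $(\theta_i\pm1)/2$. Multiply $\phi$ by a sufficiently large polynomially bounded number, round the coefficients of these squares, and repeat forms according to multiplicity. It then suffices to solve (1) with $\varepsilon_0=1$ for
$$\phi=\tfrac12\sum_{l=1}^p e_l\lambda_l^2,\qquad e_l=\pm1,$$
where each $\lambda_l$ is one of these forms and $p\ge1$ is polynomially bounded.

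Let $N=16p$. Take the switches $(e_l,\lambda_l-t)$ for all $l$ and all grid points $t=-1+(2i-1)/N$, $1\le i\le N$. For each $j$ add $3pN$ copies of each of $(\sigma_j,\theta_j-1)$ and $(\sigma_j,\theta_j+1)$. Thus $S\ge7pN$. Write $h_j=g_j+\sigma_jf_j$, where $g_j$ comes from the first family and $f_j$ is the sum of $z_s$ over the $6pN$ switches added for $j$.

We have $|g_j|\le2pN$. If $\theta_j\ge1+\rho$, then $f_j\ge5pN$, contrary to (2). The case $\theta_j\le-1-\rho$ is similar. Projecting the given rational point onto the cube therefore gives $\theta'$ with $\|\theta'-\theta\|\le2\rho$.

For $\lambda\in[-1,1]$ we have $|\sum_t\operatorname{sign}(\lambda-t)-N\lambda|\le1$, and at most one grid point is within $3\rho$ of $\lambda$. Hence the $z_s$ belonging to $\lambda_l$ sum to within $4$ of $N\lambda_l(\theta')$. So $|g_j-N\partial_j\phi(\theta')|\le4p$, and (2) gives
$$|N\sigma_j\partial_j\phi(\theta')+f_j|\le7p.$$
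If $\theta'_j\le1-3\rho$, then $f_j\le6pN\rho\le1$, whence $\sigma_j\partial_j\phi(\theta')\ge-\frac12$. This gives (1) at $\theta'$ for $t\ge\theta'_j$. If $\theta'_j>1-3\rho$, the same conclusion follows from $|\partial_j\phi|\le p$. The case $t\le\theta'_j$ is symmetric. ∎

**LEMMA 2.** *Let $\xi\in[-R_1,R_1]$, $\zeta\in[-R_2,R_2]$ and $a,b>0$. Consider the conditions that $\xi$ minimizes $\xi'\mapsto a(f-\zeta)\xi'$ and that $\zeta$ maximizes $\zeta'\mapsto b(g-\xi)\zeta'$ on these intervals.*

(i) *If both hold, $R_1,R_2\ge\frac34$ and $|f|,|g|<\frac34$, then $\zeta=f$ and $\xi=g$.*

(ii) *If they fail by a total of at most $\varepsilon$, and $a=b$, $R_1=R_2=1$, $|f|,|g|\le\frac12$, then $|\zeta-f|+|\xi-g|\le2\varepsilon/a$.*

PROOF. (i) If $\zeta<f$, then $\xi=-R_1<g$, so $\zeta=R_2>f$, a contradiction. Likewise $\zeta>f$ is impossible. Thus $\zeta=f$ is interior, which forces $\xi=g$.

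(ii) The total failure is $a(|f-\zeta|+|g-\xi|+\xi f-\zeta g)$, and $\xi f-\zeta g=(\xi-g)f+(f-\zeta)g$. ∎

## 3. Duality

For $\omega>0$ and $q\in\mathbb R^k$ put
$$L_{\omega,q}(x,y)=\sum_i\omega_i\bigl(n_i(x,y)-q_id_i(x,y)\bigr).$$
This vanishes when $q=q(x,y)$. Consider the following programs on $X\times Y$.

**Primal (FP)**

minimize $q=q(x,y)$ subject to
$$L_{\omega,q}(x,y')\le0\ \text{ for all }y'\in Y,\qquad\omega>0.$$

**Dual (FD)**

maximize $p=q(u,v)$ subject to
$$L_{\omega,p}(u',v)\ge0\ \text{ for all }u'\in X,\qquad\omega>0.$$

These are the polytope versions of (FP′) and (FD′) of [18]. For the nonnegative orthant, the primal constraint becomes constraints (2) and (3) there, with $y\geqq0$. Weak duality follows as in [18]: feasible points with the same $\omega$ satisfy $\sum_i\omega_i(q_i-p_i)d_i(x,v)\ge0$, so $q\nleq p$. The next lemma is also standard.

**LEMMA 3.** *A point $(x,y)$ is an efficient saddle point if and only if there are $\alpha,\beta>0$ with $(x,y,\alpha)$ feasible for* (FD) *and $(x,y,\beta)$ feasible for* (FP). *Such a point exists for all $\alpha,\beta>0$.*

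PROOF. Let $q=q(x,y)$. The sign of $q_i(u,y)-q_i$ is that of the affine function $n_i(u,y)-q_id_i(u,y)$. A point of a polytope is efficient for affine criteria exactly when it optimizes a strictly positive combination of them [11]. Applying this to each player proves the first assertion. For the second, apply Brouwer's theorem to the map sending $(x,y)$ to the Euclidean projection onto $X\times Y$ of
$$(x-\nabla_xL_{\alpha,q},\ y+\nabla_yL_{\beta,q}),\tag{3}$$
where $q=q(x,y)$ is substituted after differentiation. ∎

An *$\varepsilon$-solution* of the pair is a rational triple $(x,y,\omega)$, with $(x,y)\in X\times Y$ and $\omega>0$, such that for $q=q(x,y)$
$$\max_{v\in Y}L_{\omega,q}(x,v)-\min_{u\in X}L_{\omega,q}(u,y)\le\varepsilon\min_i\omega_i.\tag{4}$$
The left side is the *duality gap*. It vanishes exactly at common feasible points of (FP) and (FD). The factor $\min_i\omega_i$ prevents any criterion from being ignored. Indeed, if $q(u,y)\leqq q$, then (4) and $d_i\ge\frac12$ give $\|q(u,y)-q\|\le2\varepsilon$, and likewise for the maximizer.

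We shall specify games by writing down $L$. A term $\omega_iF$ adds $F$ to $n_i$, and a term $\omega_iq_iF$ subtracts $F$ from $d_i$. The *share* of criterion $i$ in an expression is the factor multiplying $\omega_i$, evaluated at the point under consideration.

## 4. Efficient saddle points

**THEOREM 1 (hardness for all weights).** *Given a matrix ratio game, with $k$ part of the input, and an integer $R$ in unary, it is PPAD-hard to find a point within $1/R$ of an efficient saddle point. This remains so when all entries of the $D_i$ are within $1/R$ of $1$.*

In the construction, the minimizer's incentives depend on a vector $r(\alpha)$ and the maximizer's on a vector $r(\beta)$. If these are far from parallel, the players solve an instance of (A). If they are nearly parallel, the identities $n_i=q_id_i$ force them to be nearly equal and to satisfy (2).

PROOF. From an instance of END-OF-LINE compute the switches of Lemma 1 and an instance $(A,B,\varepsilon_0)$ of (A). Choose $\nu$, the reciprocal of a polynomially bounded integer, with $\nu\le\varepsilon_0$ and $S^3\nu$ below a sufficiently small absolute constant. Inverse polynomial parameters $\eta,\gamma\in(0,1)$ are chosen below.

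The criteria are $0,1,\dots,2m$. For $1\le j\le m$ write $j'=m+j$ and $\sigma_{j'}=\sigma_j$. Weights are normalized to have sum $1$. A term written without a factor $\omega_i$ is added to every numerator, and is not counted in the shares. Put
$$\pi(\omega)=\prod_{i=0}^{2m}\frac{\omega_i}2,\qquad r_0(\omega)=\frac{\gamma^2\pi(\omega)}{64},\qquad r_i(\omega)=q_i-q_0-\frac{\gamma\sigma_i\omega_i}4\quad(i\ge1).$$

*Chains and links.* Let $U$ be a constant or a variable of the minimizer, and $V$ a constant or a multiple of a variable of the maximizer. For a word $w=(i_1,\dots,i_n)$ of criteria define the *chain*
$$C(w;U,V)=\sum_{g=1}^n\xi_g\bigl(\tfrac12\omega_{i_g}\zeta_{g-1}-\zeta_g\bigr)+\tfrac12U\zeta_n,\qquad\zeta_0=V.$$
With $w_0=(0,1,\dots,2m)$, define the *links*
$$\Lambda_0(U,V)=C(w_0w_0;U,\gamma^2V/512)$$
and, for $i\ge1$,
$$\begin{aligned}\Lambda_i(U,V)={}&\omega_i\xi'\bigl(\tfrac12q_iV-\zeta'\bigr)+\omega_0\xi''\bigl(\tfrac12q_0V-\zeta''\bigr)\\&+\xi^*\bigl(\tfrac14(\zeta'-\zeta'')-\tfrac1{32}\gamma\sigma_i\omega_iV-\zeta^*\bigr)+C(w_0;U,\zeta^*).\end{aligned}$$
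Each occurrence has its own new scalar variables. Those named $\xi$ belong to the minimizer and those named $\zeta$ to the maximizer.

*The game.* Let $G$ be the sum of the following expressions.

(a) For $1\le j\le m$, the chains
$$C((j,j);\sigma_j,1),\quad C((j',j');\sigma_j,1),\quad C((j,j');1,1),\quad C((j',j);-1,1).$$

(b) For each switch take a scalar variable $z_s$. If $c_s=1$, give it to the maximizer, and include $\Lambda_j(a_{sj},z_s)$ for $1\le j\le m$ and two copies of $\Lambda_0(b_s/2,z_s)$. If $c_s=-1$, give it to the minimizer, and include $\Lambda_j(z_s,-a_{sj})$ for $1\le j\le m$ and two copies of $\Lambda_0(z_s,-b_s/2)$.

(c) Let $H=8/\nu^2$. For each ordered pair of distinct criteria $i,l$ and each integer vector $\kappa\in[-H,H]^4$, create a *test*. It has nonnegative vector variables $u$, for the minimizer, and $v$, for the maximizer. For every matrix position $(a,b)$ include
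$$\Lambda_i\bigl(u_a,\eta(\kappa_1A+\kappa_3B)_{ab}v_b\bigr)\quad\text{and}\quad\Lambda_l\bigl(u_a,\eta(\kappa_2A+\kappa_4B)_{ab}v_b\bigr).$$

Let $J$ be the total number of links, and choose $\eta$ with $4HJ\eta\le\nu$.

Give each scalar or vector variable a block of pure strategies. Add dummy blocks so that both players have $M$ blocks. A scalar variable has two strategies and equals $M$ times the difference of their probabilities. A vector variable equals $M$ times the vector of probabilities in its block. Let $x(b),y(b)$ be the total probabilities of block $b$, and set
$$L_{\omega,q}=-\sum_i\omega_iq_i+\tfrac12\sum_{b=1}^Mx(b)y(b)+\gamma G.$$
Since probabilities sum to $1$, this defines a matrix ratio game with
$$n_i=\tfrac12\sum_bx(b)y(b)+\gamma n_i',\qquad d_i=1+\gamma d_i'.$$
The entries of $n_i',d_i'$ have a polynomial bound $T$ independent of $\gamma$. The integer $R$, fixed at the end, is also independent of $\gamma$. Choose $\gamma$ so that
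$$8MT\gamma\le\nu,\qquad 2J\gamma\le\nu,\qquad kS\gamma\le\nu,\qquad T\gamma\le1/R.$$
Then $d_i\ge\frac34$ and $|q_i|\le1$ everywhere.

Now fix any efficient saddle point $(x,y)$, its value $q$, and weights $\alpha,\beta$ as in Lemma 3.

*Step 1: the blocks have nearly equal mass.* The term $\gamma G$ changes each entry of $L$ by at most $2\gamma T$. Optimality therefore gives
$$x(b)>0\ \Rightarrow\ y(b)\le\min_{b'}y(b')+8\gamma T,$$
$$y(b)>0\ \Rightarrow\ x(b)\ge\max_{b'}x(b')-8\gamma T.$$
Note that $8\gamma T<1/M$. If some $x(b)=0$, then $y(b)=0$. A block with $y(b^*)\ge1/M$ has $x(b^*)>0$, and would then violate the first implication. Hence all $x(b)$ are positive. So all $y(b)$ are within $8\gamma T$ of $1/M$, and then so are all $x(b)$.

Keep these masses fixed. Each scalar variable ranges over a symmetric interval of radius within $\nu$ of $1$. Each vector variable ranges over a simplex of total mass within $\nu$ of $1$. Every variable is optimal in its range, for $L_{\alpha,q}$ or $L_{\beta,q}$ according to its owner. In particular $|U|,|V|\le\frac54$ throughout.

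*Step 2: the effect of a link.* Lemma 2(i) applies to each pair $(\xi_g,\zeta_g)$ of a chain, with $|f|,|g|\le\frac58$. It gives
$$\zeta_g=V\prod_{l\le g}\frac{\alpha_{i_l}}2,\qquad\xi_g=\frac U2\prod_{l>g}\frac{\beta_{i_l}}2.$$
Thus position $g$ gives criterion $i_g$ the share
$$\frac{UV}4\prod_{l<g}\frac{\alpha_{i_l}}2\prod_{l>g}\frac{\beta_{i_l}}2.\tag{5}$$
In $\Lambda_i$, $i\ge1$, the lemma also applies to $(\xi^*,\zeta^*)$ and gives $\xi^*=\frac12U\pi(\beta)$. Hence $|\xi^*|\le\min(\beta_i,\beta_0)$, and the lemma applies to the two primed pairs, however small the weights are. We obtain
$$\zeta'=\tfrac12q_iV,\quad\zeta''=\tfrac12q_0V,\quad\zeta^*=\tfrac18r_i(\alpha)V,\quad\beta_i\xi'=-\beta_0\xi''=\tfrac14\xi^*.$$
It follows that, for every $i\ge0$, the coefficients of $U$ and $V$ in $\Lambda_i(U,V)$, as seen by their owners, are
$$\tfrac1{16}\pi(\alpha)r_i(\alpha)V\qquad\text{and}\qquad\tfrac1{16}\pi(\beta)r_i(\beta)U.\tag{6}$$

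Put
$$\bar r=\max(\|r(\alpha)\|,\|r(\beta)\|),\qquad\tau=\max(r_0(\alpha),r_0(\beta))>0.$$
In $\Lambda_i$, $i\ge1$, the primed terms have share zero, and the term in $\xi^*$ gives criterion $i$ the share $-\sigma_ir_0(\beta)UV/\gamma$. By (5), the chain in any link gives each criterion a share of modulus at most $\bar r$. For $\Lambda_0$ this uses the fact that each product in (5) contains $\pi(\alpha)$ or $\pi(\beta)$.

*Step 3: the ratio identities.* Subtract $n_0-q_0d_0=0$ from $n_i-q_id_i=0$. The terms common to all numerators cancel. The products $UV$ over the links $\Lambda_j$ in (b) sum to $h_j(z)$, and the moduli of those in (c) sum to at most $\nu$. Let $\delta=\alpha-\beta$. Applying (5) to (a), we find
$$q_j-q_0=\tfrac\gamma8\bigl(\sigma_j(\alpha_j+\beta_j)-\delta_{j'}\bigr)-\sigma_jr_0(\beta)h_j(z)+O(\nu\bar r),$$
$$q_{j'}-q_0=\tfrac\gamma8\bigl(\sigma_j(\alpha_{j'}+\beta_{j'})+\delta_j\bigr)+O(\nu\bar r).$$
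By definition,
$$r_i(\alpha)-r_i(\beta)=-\tfrac14\gamma\sigma_i\delta_i,\qquad i\ge1.\tag{7}$$
Eliminating $\delta$ gives
$$r_j(\alpha)+r_j(\beta)-\sigma_j\bigl(r_{j'}(\alpha)-r_{j'}(\beta)\bigr)=-2\sigma_jr_0(\beta)h_j(z)+O(\nu\bar r),\tag{8}$$
$$r_{j'}(\alpha)+r_{j'}(\beta)+\sigma_j\bigl(r_j(\alpha)-r_j(\beta)\bigr)=O(\nu\bar r).\tag{9}$$
Write $e=r(\alpha)/\|r(\alpha)\|$, $f=r(\beta)/\|r(\beta)\|$ and $\Delta_{il}=e_if_l-e_lf_i$.

*Step 4: suppose that some $\Delta_{il}\ge\nu$.* Consider the test for $i,l$ in which $\kappa$ is a nearest integer vector to $H(f_l,-f_i,-e_l,e_i)$. By (6), each player optimizes, at his own weights,
$$u^T\bigl((\kappa_1r_i+\kappa_2r_l)A+(\kappa_3r_i+\kappa_4r_l)B\bigr)v.$$
At $r=e$ the two coefficients are within $1$ of $(H\Delta_{il},0)$. At $r=f$ they are within $1$ of $(0,H\Delta_{il})$. After positive scaling, the minimizer's matrix is therefore entrywise within $2/(H\nu)=\nu/4$ of $A$, and the maximizer's within $\nu/4$ of $B$. The normalized vectors $u,v$ solve (A) with tolerance $\nu/2$.

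*Step 5: suppose that all $|\Delta_{il}|<\nu$.* Assume first that $\|r(\alpha)\|=\bar r$. The minors involving a largest coordinate of $r(\alpha)$ show that
$$r(\beta)=t\,r(\alpha)+O(\nu\bar r)$$
for some $t\in[-1,1]$. Up to $O(\nu\bar r)$, the left sides of (8) and (9) are then
$$\begin{pmatrix}1+t&-\sigma_j(1-t)\\ \sigma_j(1-t)&1+t\end{pmatrix}\begin{pmatrix}r_j(\alpha)\\ r_{j'}(\alpha)\end{pmatrix}.$$
This matrix multiplies Euclidean lengths by $\sqrt{2+2t^2}$. Since $|h_j|\le2S$, we get $\bar r=O(S\tau+\nu\bar r)$, and so
$$\bar r=O(S\tau).\tag{10}$$
If $\|r(\beta)\|=\bar r$, the same argument applies with the transposed matrix.

Let $\bar\pi=\max(\pi(\alpha),\pi(\beta))$. From (7), (10) and $\sum_i\delta_i=0$,
$$|\pi(\alpha)-\pi(\beta)|\le\|\delta\|_1=O(kS\gamma\bar\pi)=O(\nu\bar\pi).$$
Thus $r_0(\alpha)/r_0(\beta)=1+O(\nu)$. Put $\theta_i^\omega=r_i(\omega)/r_0(\omega)$. By (10) and $|\Delta_{i0}|<\nu$,
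$$\theta_i^\alpha=O(S),\qquad\theta_i^\alpha-\theta_i^\beta=O(S^2\nu).$$
Let $\theta=(\theta_1^\beta,\dots,\theta_m^\beta)$. Dividing (8) by $2r_0(\beta)$ gives
$$\theta_j=-\sigma_jh_j(z)+O(S^2\nu).\tag{11}$$
By the choice of $\nu$, these errors $O(S^2\nu)$ are at most $\rho/2$.

By (6), the owner of $z_s$ maximizes $z_s\ell_s(\theta_1^\omega,\dots,\theta_m^\omega)$, where $\omega$ is his weight vector. Hence $z$ is consistent with $\theta$. Equation (11) gives (2) with $\mu_j=1$, and also shows that $(-\sigma_jh_j(z))_j$ is within $\rho/2$ of $\theta$.

*Conclusion.* Take $R$ polynomially large, so that moving $(x,y)$ by $1/R$ changes $h(z)$ by at most $\rho/2$ and the tolerance achieved by each normalized test by at most $\nu/2$. Given a point within $1/R$ of $(x,y)$, form one candidate from each test and one from $(-\sigma_jh_j(z))_j$. By Step 4, or by Step 5 and Lemma 1, some candidate yields a solution of the original instance. All candidates can be checked in polynomial time. ∎

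## 5. Closing the duality gap

The incentives in Theorem 1 may be far smaller than the least weight, so that proof does not apply to $\varepsilon$-solutions. A different construction is needed.

**THEOREM 2 (arbitrarily many ratios).** *Finding an $\varepsilon$-solution of* (FP) *and* (FD), *with $k$ part of the input and no restriction on $\omega>0$, is PPAD-complete. Hardness holds when $1/\varepsilon$ is given in unary and $X,Y$ are products of simplices.*

PROOF. Take all weights equal to $1$ in (3). The resulting map is computable in polynomial time, and its Lipschitz constant has polynomial bit length. Finding a point which it moves by at most a given $\delta$ is in PPAD [9]. The gap at such a point is at most $\delta$ times a number of polynomial bit length. This proves membership.

For hardness, let the END-OF-LINE instance use strings of length $K-2$, and apply Lemma 1. Take $m$ groups $I_1,\dots,I_m$ of $K$ criteria. Within each group give the criteria distinct labels $t_i\in\{1,\dots,K\}$. Scale the weights of an $\varepsilon$-solution so that $\min_i\omega_i=1$. Since $X,Y$ will be products, the individual variables fail to be optimal by a total of at most $\varepsilon$.

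*Simulating rational coefficients.* Let $i,l$ be two criteria, $W=\omega_i+\omega_l$, and $(i_1,\dots,i_n)$ a word in $i,l$ with $n\le3$. Put $P(\omega)=\omega_{i_1}\cdots\omega_{i_n}/W^{n-1}$. For $\lambda>0$ and $|U|,|V|\le1$, consider
$$2^{n+1}\lambda\Bigl[\sum_{g=1}^n\xi_g\bigl(\tfrac12\omega_{i_g}\zeta_{g-1}-W\zeta_g\bigr)+\tfrac12WU\zeta_n\Bigr],\qquad\zeta_0=V,\tag{12}$$
with new variables in $[-1,1]$. By Lemma 2(ii), up to errors $O(\varepsilon/(\lambda W))$,
$$\zeta_g=V\prod_{a\le g}\frac{\omega_{i_a}}{2W},\qquad\xi_g=\frac U2\prod_{a>g}\frac{\omega_{i_a}}{2W}.$$
The coefficients of $U$ and $V$ are therefore $\lambda PV+O(\varepsilon)$ and $\lambda PU+O(\varepsilon)$. If $i$ occurs $n'$ times in the word, its share is
$$\lambda UV\Bigl(\frac{n'P}{\omega_i}-\frac{(n-1)P}W\Bigr)+O\Bigl(\frac\varepsilon W\Bigr)=\lambda UV\,\partial_iP+O\Bigl(\frac\varepsilon W\Bigr),$$
where $\partial_i=\partial/\partial\omega_i$. In this sense (12) simulates $\lambda PUV$. Below, one of $U,V$ is always constant and can absorb a sign.

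*The game.* Put
$$\Phi_j(\omega)=-32\sigma_j\sum_{\{i,l\}\subset I_j}\frac{\omega_i\omega_l}{\omega_i+\omega_l},\qquad \psi_i=\omega_i(q_i-\partial_i\Phi_j)\quad(i\in I_j),$$
$$\theta_j=\frac1\eta\sum_{i\in I_j}t_i\psi_i.$$
Here $\eta$ is inverse polynomial, with $K^2S\eta$ below a sufficiently small absolute constant.

Switch $s$ belongs to the maximizer if $c_s=1$, and otherwise to the minimizer. Its owner chooses a probability vector $(p_{si}^{\pm})$, indexed by all criteria $i$ and both signs. Let $z_s=\sum_i(p_{si}^+-p_{si}^-)$, and consider
$$-\sum_i\omega_iq_i+\sum_j\Phi_j+\eta^2h(z)^T\theta+\eta^2\sum_{s,i,\pm}c_sp_{si}^\pm\,\omega_i(\pm b_s-3).\tag{13}$$
Both $\Phi_j$ and $\omega_i\partial_i\Phi_j$ are linear combinations of functions $P$ as above. Replace every resulting term of (13) by its simulation (12), and take the result as $L$. This defines a ratio game of polynomial size, with $d_i=1-\eta t_ih_j(z)\in[\frac12,\frac32]$ for $i\in I_j$. If $J$ simulations are used, choose $\varepsilon$ to be a sufficiently small constant multiple of $\eta^2\rho^2/J$.

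*The switches.* The owner of switch $s$ maximizes
$$\sum_{i,\pm}p_{si}^\pm\bigl(\pm a_s^T\theta+\omega_i(\pm b_s-3)\bigr)$$
to within $O(J\varepsilon/\eta^2)\le\rho^2$. Since $\min_i\omega_i=1$ and $|b_s|\le2$, the maximum is $|\ell_s(\theta)|-3$, and
$$|\ell_s(\theta)|-z_s\ell_s(\theta)+\sum_{i,\pm}p_{si}^\pm(\omega_i-1)\le\rho^2.$$
Hence $z$ is consistent with $\theta$, and $\sum_{i,\pm}p_{si}^\pm\omega_i\le2$.

*The ratio identities.* For $i\in I_j$, the quantity $\omega_i(n_i-q_id_i)$ is zero. Up to $O(J\varepsilon)$ it is the result of applying $\omega_i\partial_i$ to (13), with $q$ fixed. Direct differentiation gives
$$\sum_{l\in I_j}t_l\omega_i\omega_l\,\partial_i\partial_l\Phi_j=\sigma_j\sum_{l\in I_j}E_{il}(t_i-t_l),\qquad E_{il}=\frac{64\,\omega_i^2\omega_l^2}{(\omega_i+\omega_l)^3}.$$
Consequently
$$d_i\psi_i=-\eta\sigma_jh_j(z)\sum_{l\in I_j}E_{il}(t_i-t_l)+O(S\eta^2).$$
Multiply by $t_i/(\eta d_i)$ and sum over $I_j$. Since $t_i/d_i-t_l/d_l=(t_i-t_l)/(d_id_l)$, we obtain
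$$\theta_j=-\sigma_jQ_jh_j(z)+O(K^2S\eta),\qquad Q_j=\sum_{\{i,l\}\subset I_j}\frac{E_{il}(t_i-t_l)^2}{d_id_l}.$$
If every $Q_j\ge1$, then (2) holds with $\mu_j=1/Q_j$. The rational point $\theta$ can be computed from $(x,y,\omega)$, so Lemma 1 solves the instance.

Suppose instead that some $Q_j<1$. For distinct $i,l\in I_j$ with $\omega_i\le\omega_l$ we have $Q_j\ge2\omega_i^2/\omega_l$, so $2\omega_l>(2\omega_i)^2$. Sorting the group shows that
$$\max_i\omega_i/\min_i\omega_i\ge2^{2^{K-1}-1}.$$
The given solution therefore has at least $2^{K-2}$ bits. Exhaustive search now solves the instance in time polynomial in the lengths of the instance and that solution. ∎

The last case suggests that weights whose bit lengths grow geometrically may remove the difficulty. For fixed $k$ such weights are affordable.

**THEOREM 3 (a fixed number of ratios).** *For each fixed $k$, an $\varepsilon$-solution of* (FP) *and* (FD) *can be computed in time polynomial in the length of the ratio game and $\log(1/\varepsilon)$.*

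PROOF. We use three facts about real algebraic numbers.

- Linear programs over a given real number field can be solved exactly in time polynomial in its degree and the input length [2].
- A minimal polynomial can be recovered in polynomial time from polynomially many digits, given polynomial bounds on its degree and bit length [12].
- A primitive element for the field obtained by adjoining one such number can be computed in polynomial time [13].

Polytopes are stored as projections of polyhedra. By linear programming duality, a constraint such as "$A(x,v)\le0$ for all $v\in Y$", with $A$ bi-affine, then has a linear description of polynomial size. The algorithm has $2k$ stages, so polynomial growth at each stage is harmless.

*Descending.* Let $X_1=X$ and $Y_1=Y$. For $j=1,\dots,k$, the function
$$F(c)=\min_{x\in X_j}\max_{y\in Y_j}(n_j-cd_j)(x,y)$$
is continuous and decreases at rate at least $\frac12$. Let $c_j$ be its zero and $A_j=n_j-c_jd_j$. Let $X_{j+1},Y_{j+1}$ be the sets of optimal strategies for $A_j$ on $X_j\times Y_j$.

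As for a single ratio [6], $c_j$ can be computed exactly. Indeed, $F(c)$ is the value of a linear program with coefficients affine in $c$. Along some sequence $c\to c_j$, $c\ne c_j$, the same basis is optimal. There $F=P/Q$ by Cramer's rule, where $P,Q$ are polynomials of polynomial degree and size. Then $P\not\equiv0$ and $P(c_j)=0$. So $c_j$ has polynomial degree and size, and bisection followed by [12] and [13] determines it.

*Ascending.* Fix a rational $\delta\in(0,1)$ and put $\delta_j=3^{k+1-j}\delta$. For $j=k+1,\dots,1$ we construct $(x_j,y_j)\in X_j\times Y_j$ and rational weights $\omega_i\ge1$, $j\le i\le k$, such that $B_j=\sum_{i\ge j}\omega_iA_i$ satisfies
$$B_j(x_j,v)\le\delta_j\ \ (v\in Y_j),\qquad B_j(u,y_j)\ge-\delta_j\ \ (u\in X_j),\tag{14}$$
$$\omega_i|A_i(x_j,y_j)|\le\delta_j\quad(i\ge j).\tag{15}$$
For $j=k+1$ any point will do. For the inductive step write $A=A_j$, $B=B_{j+1}$, $\delta'=\delta_{j+1}$ and $(x',y')=(x_{j+1},y_{j+1})$.

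The set $X_{j+1}$ is cut out of $X_j$ by the inequalities $A(u,v_l)\le0$, where the $v_l$ are the vertices of $Y_j$. By (14) and linear programming duality there are $\kappa_l\ge0$ with
$$B(u,y')+\sum_l\kappa_lA(u,v_l)\ge-\delta'\qquad(u\in X_j).$$
Since $A(u,y')\ge0$ on $X_j$, any nonnegative multiple of it may be added on the left. Argue likewise for the other player. For every sufficiently large $K$ there are therefore $\bar x\in X_j$ and $\bar y\in Y_j$ such that, for all $u\in X_j$ and $v\in Y_j$,
$$B(u,y')+KA(u,\bar y)\ge-\delta',\qquad B(x',v)+KA(\bar x,v)\le\delta'.\tag{16}$$
Basic dual solutions show that a $K$ of polynomial bit length suffices. We find one by trying $2,4,16,256,\dots$, each trial being a linear program.

Compute an integer $\Gamma\ge1$ of polynomial bit length which bounds
$$K\max|A|+\sum_{i>j}\omega_i\max|A_i|,$$
the maxima being over $X\times Y$. Set
$$t=\frac\delta{4\Gamma},\qquad\omega_j=\frac Kt,\qquad(x_j,y_j)=(1-t)(x',y')+t(\bar x,\bar y).$$
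For $u\in X_j$,
$$B_j(u,y_j)\ge KA(u,\bar y)+B(u,y')-2t\Gamma\ge-\delta_j,$$
and the other half of (14) is symmetric. For $i>j$, the left side of (15) changes by at most $4t\Gamma=\delta$.

For $i=j$, note that $A(x',y')=0$ and $|B(x',y')|\le\delta'$. Optimality of $x',y'$ and (16) give
$$-2\delta'\le KA(x',\bar y)\le0\le KA(\bar x,y')\le2\delta'.$$
Hence
$$\omega_j|A(x_j,y_j)|=\bigl|(1-t)K\bigl(A(x',\bar y)+A(\bar x,y')\bigr)+tKA(\bar x,\bar y)\bigr|\le2\delta'+\delta\le\delta_j.$$
This completes the induction.

*Conclusion.* Let $q=q(x_1,y_1)$, and let $\bar d$ bound all denominators. By (15), $\omega_i|q_i-c_i|\le2\delta_1$, so $|L_{\omega,q}-B_1|\le2k\bar d\delta_1$ on $X\times Y$. By (14), the gap is at most $2\delta_1(1+2k\bar d)$. Choose $\delta$ to make this at most $\varepsilon/2$. For fixed $\omega$, the gap has a Lipschitz constant of polynomial bit length. Linear programming now supplies a rational point of $X\times Y$ close enough to $(x_1,y_1)$ to satisfy (4). ∎

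## 6. Special cases

The problem of Theorem 1 becomes polynomial when any one of its ingredients is removed.

(i) If all $d_i=1$, we have the bi-affine case of the programs of Weir and Mond [20]. Any saddle point of $\sum_in_i$ is efficient, and linear programming finds one.

(ii) If $k=1$, we have the bi-affine case of [5], which for matrices is von Neumann's ratio game [14]. One descending stage of Theorem 3 solves it exactly, as in [6]. The same applies to any number of criteria with a common denominator, after adding them.

(iii) If $Y$ is a single point, we have a multiobjective linear fractional program. Minimizing the ratios in turn gives an efficient point in polynomial time, since each optimal set is a face of $X$.

(iv) If only weak efficiency is required, a saddle point of the first ratio suffices.

Two questions are not settled here. Theorem 3 does not place its output near an exact efficient saddle point, so the problem of Theorem 1 remains open for fixed $k\ge2$. Theorem 2 uses a common weight vector, as weak duality does, and we do not know whether it persists when the two terms of (4) may use different weights.
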